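# A pointwise proof of the empirical Bayes improvement of shrinkage estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of $n$ normal means when each mean has a predictor built from the other observations. Greenshtein, Mantzura and Ritov showed that a truncated kernel empirical Bayes correction of the predictors is asymptotically no worse than a linear correction. They assume a tail bound for the prediction errors, and bias and variance bounds for the kernel estimates. The improvement is strict when the linear weight and the error distribution converge, unless the limit distribution is the normal law matched to that weight.

We derive their retrospective and sequential theorems from one elementary inequality, which bounds the loss of the estimator at every sample point. The oracle is not truncated, and no lower bound on a density is used. In the sequential case, the assumption on the kernel estimates turns out to be unnecessary.

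*Keywords:* compound decision; empirical Bayes; sequential estimation; Tweedie's formula

## 1. Introduction

Let $Y_i=\mu_i+\varepsilon_i$, $i=1,\dots,n$, where the $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the possibly random vector $\boldsymbol\mu$. The aim is to estimate $\boldsymbol\mu$ under squared loss. For each $i$ we are given a predictor $\tilde\mu_i$, a function of $(Y_j)_{j\ne i}$. Put
$$Z_i=Y_i-\tilde\mu_i,\qquad \nu_i=\mu_i-\tilde\mu_i .$$
Then $Z_i=\nu_i+\varepsilon_i$, and $\nu_i$ is independent of $\varepsilon_i$. The vectors $\boldsymbol\nu$ and $\boldsymbol\varepsilon$ may nevertheless be strongly dependent.

*Canonical estimators.* Motivated by the James–Stein, Fay–Herriot and Kalman filter estimators, Greenshtein, Mantzura and Ritov [5] studied estimators of the form
$$\hat{\boldsymbol\mu}=\tilde{\boldsymbol\mu}+(1-\alpha)\boldsymbol Z+\boldsymbol\xi, \tag{1}$$
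with a negligible remainder $\boldsymbol\xi$. They improved on (1) by applying a truncated version of the rule of Brown and Greenshtein [1] to $\boldsymbol Z$. We give a simpler, self-contained proof of their results, for the same estimators.

### 1.1. Normal empirical Bayes

We write $E_{\boldsymbol\mu}$ and $P_{\boldsymbol\mu}$ when conditioning on $\boldsymbol\mu$, and $\|X\|_2=(E_{\boldsymbol\mu}X^2)^{1/2}$. The Euclidean norm is $\|\cdot\|$. Throughout, $n\ge3$, and all $O$ and $o$ terms are uniform in $\boldsymbol\mu$.

Draw an index $J$ uniformly from $\{1,\dots,n\}$, independently of everything else, and let $(\nu,\varepsilon,W)=(\nu_J,\varepsilon_J,Z_J)$. Given $\boldsymbol\mu$, the variables $\nu$ and $\varepsilon$ are independent, with distributions
$$G_{\boldsymbol\mu}=\frac1n\sum_{i=1}^n\mathcal L(\nu_i\mid\boldsymbol\mu)$$
and $N(0,1)$. Thus $W$ has density $f=f_{G_{\boldsymbol\mu}}$, where $f_G(z)=\int\varphi(z-v)\,dG(v)$ and $\varphi$ is the standard normal density.

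Since $\varphi'(x)=-x\varphi(x)$, we have Tweedie's formula $E_{\boldsymbol\mu}(\varepsilon\mid W=z)=-f'(z)/f(z)$. The rule
$$\delta(z)=z+f'(z)/f(z)$$
therefore has error $\delta(W)-\nu=\varepsilon-E_{\boldsymbol\mu}(\varepsilon\mid W)$. Conditioning on $W$ gives, for every measurable $g$,
$$\|g(W)-\nu\|_2^2=R+\|g(W)-\delta(W)\|_2^2,\qquad R:=\|\delta(W)-\nu\|_2^2\le1, \tag{2}$$
where both sides of the identity may be infinite. Hence $\mu_i^I=\tilde\mu_i+\delta(Z_i)$ is optimal among the rules $\tilde\mu_i+g(Z_i)$, and $E_{\boldsymbol\mu}\|\boldsymbol\mu^I-\boldsymbol\mu\|^2=nR$. We call it the oracle, since $f$ is unknown.

Let $K_\sigma$ be the $N(0,\sigma^2)$ density, with $\sigma=\sigma_n=(\log n)^{-1/2}$. For a truncation level $M=M_n\ge1$, let $T(u)=u\,\mathbf 1\{|u|<M\}$. The improved estimator of [5] is $\hat\mu_i^I=\tilde\mu_i+\hat\delta(Z_i)$, where
$$\hat\delta(z)=z+T\bigg(\frac{\hat f'(z)}{\hat f(z)}\bigg),\qquad \hat f(z)=\frac1n\sum_{j=1}^nK_\sigma(z-Z_j). \tag{3}$$

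### 1.2. The main idea

The proof in [5] shows that $\hat\delta$ is close to $\delta$. It first replaces $\delta$ by a truncated version. It then removes the region where $f$ is small and, by Chebyshev's inequality, the event that the kernel estimates are inaccurate. The comparison of the two truncated ratios on what remains is left to the reader. This last step needs care, since $T$ has jumps of size $M$. The earlier version [4], which uses another kernel and other assumptions, also removes a low-density region and an exceptional event.

We compare the errors of the two rules instead. When truncation takes effect, the error of $\hat\delta$ is exactly $\varepsilon$. If the kernel estimates are accurate there, then $|f'/f|$ is about $M$ or more. So either $|\varepsilon|$ is large, which is rare, or the oracle's own error $|\varepsilon+f'/f|$ is the larger of the two. Lemma 1 expresses this as
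$$|\hat\delta(W)-\nu|\le|\delta(W)-\nu|+M(r\wedge2)+\varepsilon^2/M,$$
where $r$ is the error of $(\hat f,\hat f')$ at $W$, divided by $f(W)$. The inequality holds at every sample point. When $r$ is integrated, its denominator cancels against the density of $W$. This replaces all four of the steps above.

*Related work.* Canceling the density by means of a bound on a truncated difference of ratios is a classical device, often called the Singh–Datta lemma; see Singh [9]. Lemma 1 starts from the same algebra. Its additional feature is that the cost of truncation is charged to the noise, so no bound on the oracle's score $f'/f$ is needed. The same lemma therefore serves in the sequential problem, where the oracle changes with time.

Much sharper rates are known in other settings. Han and Zhang [6] treat a likelihood method under correlated noise that is independent of the means. Chen and Wu [2] bound the regret of a Bayes rule at a fresh observation, for light-tailed priors. Neither result covers (3) with dependent $\boldsymbol\nu$ and $\boldsymbol\varepsilon$.

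### 1.3. The rest of the paper

Section 2 lists the assumptions. Section 3 treats retrospective estimation and Section 4 sequential estimation. Our Theorems 2, 3 and 6 contain the theorems with the same numbers in [5].

## 2. Assumptions

The following three assumptions are those of [5]. The means and the predictors may depend on $n$.

**Assumption 1.** For some constant $\kappa$ and all $\boldsymbol\mu$ under consideration,
$$P_{\boldsymbol\mu}\big(|\nu|\ge\kappa\sqrt{\log n}\big)<1/\log n .$$

By Markov's inequality, this holds whenever $E_{\boldsymbol\mu}\|\tilde{\boldsymbol\mu}-\boldsymbol\mu\|^2=O(n)$. We use it only through the following consequence. Since $P(|\varepsilon|>\sqrt{\log n})\le1/\log n$,
$$P_{\boldsymbol\mu}(|W|>L)\le2/\log n,\qquad L:=(\kappa+1)\sqrt{\log n}. \tag{4}$$

**Assumption 2.** For $\psi=f$ and $\psi=f'$, uniformly in $i$, $z$ and $\boldsymbol\mu$,
$$\operatorname{Var}_{\boldsymbol\mu}\big(\hat\psi(z)\mid Z_i=z\big)=O\big((\log n)^{-4}\big),\qquad E_{\boldsymbol\mu}\big(\hat\psi(z)\mid Z_i=z\big)=\psi(z)+O(1/\log n).$$

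Let $\Delta=|\hat f-f|+|\hat f'-f'|$. Apply $E|X|\le|EX|+(\operatorname{Var}X)^{1/2}$ given $J=i$ and $Z_i=z$, and then average over $J$ given $W=z$. This yields all that we need from Assumption 2:
$$E_{\boldsymbol\mu}\big(\Delta(W)\mid W=z\big)=O(1/\log n)\quad\text{uniformly in } z. \tag{5}$$

**Assumption 3.** The representation (1) holds with a number $\alpha=\alpha_{\boldsymbol\mu}\in[0,1]$ and $E_{\boldsymbol\mu}\|\boldsymbol\xi\|^2=o(n)$.

The truncation level is required to satisfy
$$M_n\to\infty,\qquad M_n=o\big((\log n)^{1/4}\big). \tag{6}$$
This includes the levels allowed in [5], namely $M_n\to\infty$ with $M_n=O((\log n)^{0.15})$.

## 3. Retrospective empirical Bayes estimation

We begin with the pointwise inequality.

**Lemma 1.** *Let $a,\hat a>0$, let $b,\hat b,x$ be real, and let $M\ge1$. With $r=(|\hat a-a|+|\hat b-b|)/a$,*
$$\big|x+T(\hat b/\hat a)\big|\le|x+b/a|+M(r\wedge2)+x^2/M .$$

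**Proof.** Note that $2|x|-M\le x^2/M$. The left side of the claim is at most $|x|+M\le2M+x^2/M$, so it suffices to prove the claim with $r$ in place of $r\wedge2$.

Put $s=b/a$ and $u=\hat b/\hat a$. From $a(u-s)=u(a-\hat a)+(\hat b-b)$ we get
$$|u-s|\le r\max(|u|,M).$$
If $|u|<M$, then $|x+T(u)|=|x+u|\le|x+s|+Mr$.

If $|u|\ge M$, then $|u|\le|s|+r|u|$. Multiplying by $M/|u|\le1$ gives $M\le|s|+Mr\le|x+s|+|x|+Mr$. Adding $|x|-M$ to both ends,
$$|x+T(u)|=|x|\le|x+s|+Mr+(2|x|-M).\qquad\square$$

**Theorem 2.** *Under Assumptions 1 and 2 and condition (6),*
$$E\|\hat{\boldsymbol\mu}^I-\boldsymbol\mu\|^2\le E\|\boldsymbol\mu^I-\boldsymbol\mu\|^2+o(n).$$

**Proof.** Apply Lemma 1 with $x=\varepsilon$ and $(a,b,\hat a,\hat b)=(f,f',\hat f,\hat f')(W)$, so that $r=\Delta(W)/f(W)$. By Minkowski's inequality and $E\varepsilon^4=3$,
$$\|\hat\delta(W)-\nu\|_2\le\sqrt R+M\|r\wedge2\|_2+\sqrt3/M. \tag{7}$$
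Now $(r\wedge2)^2\le\min(2r,4)$, and $W$ has density $f$. By (4) and (5),
$$\|r\wedge2\|_2^2\le2\int_{-L}^LE_{\boldsymbol\mu}\big(\Delta(W)\mid W=z\big)\,dz+4P_{\boldsymbol\mu}(|W|>L)=O\big((\log n)^{-1/2}\big). \tag{8}$$
By (6), the right side of (7) is $\sqrt R+o(1)$. Square, use $R\le1$, multiply by $n$, and average over $\boldsymbol\mu$. $\square$

The equivalence $E\|\hat{\boldsymbol\mu}^I-\boldsymbol\mu^I\|^2=o(n)$, also asserted in [5], follows from the same computation with $x=E_{\boldsymbol\mu}(\varepsilon\mid W)$. For this choice $x+b/a=0$, and $E_{\boldsymbol\mu}x^4\le3$ by Jensen's inequality.

It remains to compare the oracle with the canonical estimator.

**Theorem 3.** *Suppose that Assumptions 1–3 and condition (6) hold.*

(i) *We have*
$$E\|\hat{\boldsymbol\mu}^I-\boldsymbol\mu\|^2\le E\|\boldsymbol\mu^I-\boldsymbol\mu\|^2+o(n)\le E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2+o(n).$$

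(ii) *Suppose also that $\alpha_{\boldsymbol\mu}\to\alpha_0$ and $G_{\boldsymbol\mu}\rightsquigarrow G_0$, in probability if $\boldsymbol\mu$ is random. Assume that $G_0\ne N(0,(1-\alpha_0)/\alpha_0)$, which is no restriction when $\alpha_0=0$. Then, for some $c<1$ and all large $n$,*
$$E\|\hat{\boldsymbol\mu}^I-\boldsymbol\mu\|^2<c\,E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2 .$$

**Proof.** Define
$$D(\alpha,G)=1\wedge\int\bigg(\alpha z+\frac{f_G'(z)}{f_G(z)}\bigg)^2f_G(z)\,dz .$$
By (2) with $g(z)=(1-\alpha_{\boldsymbol\mu})z$, Assumption 3 and Minkowski's inequality,
$$\|\hat\mu_J-\mu_J\|_2\ge\big(R+D(\alpha_{\boldsymbol\mu},G_{\boldsymbol\mu})\big)^{1/2}-o(1).$$
Since $R+D\le2$, it follows that
$$n^{-1}E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\ge ER+ED(\alpha_{\boldsymbol\mu},G_{\boldsymbol\mu})-o(1). \tag{9}$$
Together with Theorem 2, this proves (i).

For (ii), note first that $D(\alpha_0,G_0)>0$. Otherwise $(\log f_{G_0})'(z)=-\alpha_0z$ for all $z$. Then $\alpha_0>0$ and $f_{G_0}$ is the $N(0,1/\alpha_0)$ density. Taking characteristic functions gives $G_0=N(0,1/\alpha_0-1)$, which was excluded.

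As $\varphi$ and $\varphi'$ are bounded and continuous, $f_G(z)$ and $f_G'(z)$ are weakly continuous in $G$. By Fatou's lemma, $D$ is lower semicontinuous. The portmanteau theorem then gives $\liminf ED(\alpha_{\boldsymbol\mu},G_{\boldsymbol\mu})>0$.

Let $nA_n$ and $nB_n$ be the risks of $\hat{\boldsymbol\mu}^I$ and $\hat{\boldsymbol\mu}$. By (9) and Theorem 2, there is $\gamma>0$ such that $B_n\ge A_n+\gamma$ and $A_n<2$ for all large $n$. Take $c=2/(2+\gamma)$. $\square$

## 4. Sequential estimation

In this section $\tilde\mu_i$ is a function of $Y_1,\dots,Y_{i-1}$. The sequential estimator is $\hat\mu_i^{IS}=\tilde\mu_i+\hat\delta^i(Z_i)$, where $\hat\delta^i$ is the rule (3) computed from $Z_1,\dots,Z_i$. Normalization does not affect the ratio in (3), so we may write
$$\hat\delta^i(z)=z+T\bigg(\frac{\hat f_i'(z)}{\hat f_i(z)}\bigg),\qquad \hat f_i(z)=\frac1n\sum_{j\le i}K_\sigma(z-Z_j).$$
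Applying Theorem 2 to the first $i$ observations would control an average over $Z_1,\dots,Z_i$, whereas $\hat\delta^i$ is used only at $Z_i$. We therefore return to Lemma 1.

As in [4], we build the comparison rules from the realized $\nu_j$:
$$w_j(z)=\frac1n\varphi(z-\nu_j),\qquad f_i=\sum_{j\le i}w_j,\qquad \delta^i(z)=z+\frac{f_i'(z)}{f_i(z)}=\frac{\sum_{j\le i}\nu_jw_j(z)}{\sum_{j\le i}w_j(z)} .$$
Given $\boldsymbol\mu$ and $Y_1,\dots,Y_{i-1}$, the quantities $\nu_i$, $f_i$ and $\delta^i$ are fixed, and $Z_i\sim N(\nu_i,1)$. Hence, for nonnegative random functions $H_i$ determined by $\boldsymbol\mu$ and $Y_1,\dots,Y_{i-1}$,
$$E_{\boldsymbol\mu}H_J(W)=E_{\boldsymbol\mu}\int\sum_{i=1}^nH_i(z)w_i(z)\,dz. \tag{10}$$

The next lemma is the telescoping argument of Samuel [8], also used in [4, 5].

**Lemma 4.** $\|\delta^J(W)-\nu\|_2^2\le R$.

**Proof.** Fix $z$. The weighted mean $\delta^i(z)$ minimizes $Q_i(x)=\sum_{j\le i}(x-\nu_j)^2w_j(z)$. With $Q_0=0$,
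$$(\delta^i(z)-\nu_i)^2w_i(z)=Q_i(\delta^i(z))-Q_{i-1}(\delta^i(z))\le\min Q_i-\min Q_{i-1}.$$
The sum over $i$ is at most $\min Q_n\le Q_n(\delta(z))$. Integrate in $z$, take expectations, and apply (10) to both sides. $\square$

The following estimate takes the place of Assumption 2. Put $\Delta_i=|\hat f_i-f_i|+|\hat f_i'-f_i'|$.

**Lemma 5.** *For every $i\le n$ and every bandwidth $\sigma\in(0,1]$,*
$$P_{\boldsymbol\mu}\Big(\sup_z\Delta_i(z)>2\sigma^2\Big)\le\sigma^{-4}n^{-1/2}.$$

This is a bias and variance computation, carried out in the Appendix.

**Theorem 6.** *Let each $\tilde\mu_i$ be a function of $Y_1,\dots,Y_{i-1}$. Under Assumption 1 and condition (6),*
$$E\|\hat{\boldsymbol\mu}^{IS}-\boldsymbol\mu\|^2\le E\|\boldsymbol\mu^I-\boldsymbol\mu\|^2+o(n). \tag{11}$$
*If Assumption 3 holds as well, then:*

(i) $E\|\hat{\boldsymbol\mu}^{IS}-\boldsymbol\mu\|^2\le E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2+o(n)$.

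(ii) *If $\alpha_{\boldsymbol\mu}$ and $G_{\boldsymbol\mu}$ satisfy the conditions of Theorem 3(ii), then $E\|\hat{\boldsymbol\mu}^{IS}-\boldsymbol\mu\|^2<c\,E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2$ for some $c<1$ and all large $n$.*

**Proof.** Apply Lemma 1 with $x=\varepsilon$ and $(a,b,\hat a,\hat b)=(f_J,f_J',\hat f_J,\hat f_J')(W)$. By Lemma 4, inequality (7) holds for $\hat\delta^J(W)$, now with $r=\Delta_J(W)/f_J(W)$.

Let $\eta=2/\log n$ and $h(u)=\min(\eta/u,2)^2$. The function $h$ is nonincreasing, and the $w_i(z)$ are the increments of the $f_i(z)$. Hence, for every $z$,
$$\sum_{i=1}^nh(f_i(z))\,w_i(z)\le\int_0^\infty h(u)\,du=4\eta .$$
By (10), $E_{\boldsymbol\mu}[h(f_J(W))\mathbf 1\{|W|\le L\}]\le8L\eta$. Moreover, $(r\wedge2)^2\le h(f_J(W))$ whenever $\Delta_J(W)\le\eta$. Thus (4) and Lemma 5 give
$$\|r\wedge2\|_2^2\le8L\eta+4P_{\boldsymbol\mu}(|W|>L)+4P_{\boldsymbol\mu}\big(\Delta_J(W)>\eta\big)=O\big((\log n)^{-1/2}\big).$$
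This is the rate in (8), so (11) follows as in Theorem 2. The proof of Theorem 3 used nothing about $\hat{\boldsymbol\mu}^I$ beyond the conclusion of Theorem 2. With (11) in its place, that proof gives (i) and (ii). $\square$

*Unknown horizon.* Theorem 6 also holds if stage $i\ge3$ uses $(\sigma_i,M_i)$ instead of $(\sigma_n,M_n)$, and the first two stages use $(\sigma_3,M_3)$. Indeed, (6) implies
$$M^*:=\max_{3\le i\le n}M_i=o\big((\log n)^{1/4}\big),\qquad M_*:=\min_{\sqrt n<i\le n}M_i\to\infty .$$
On $\{J\le\sqrt n\}$ the error is at most $|\varepsilon|+M^*$, which contributes at most $(1+M^*)n^{-1/4}$ to its norm. On the complement, $1/\log n\le\sigma_J^2\le2/\log n$. There the proof applies with $\eta=4/\log n$, and the last two terms of (7) become $O(M^*(\log n)^{-1/4})+\sqrt3/M_*=o(1)$.

## Appendix: Proof of Lemma 5

We use Fourier inversion, as in Parzen's proof of uniform consistency [7]. Write $k$ for the index, reserving $\mathrm i$ for the imaginary unit, and let
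$$S(t)=\frac1n\sum_{j\le k}\big(e^{\mathrm itZ_j}-e^{\mathrm it\nu_j-t^2/2}\big).$$
Given $\boldsymbol\mu$ and the past, $Z_j\sim N(\nu_j,1)$. The summands are therefore martingale differences with variance at most one, and $E_{\boldsymbol\mu}|S(t)|\le n^{-1/2}$.

The Fourier transform of $\hat f_k-f_k$ is
$$e^{-\sigma^2t^2/2}S(t)+\big(e^{-\sigma^2t^2/2}-1\big)e^{-t^2/2}\,\frac1n\sum_{j\le k}e^{\mathrm it\nu_j}.$$
Invert it for the function and for its derivative, and use $1-e^{-y}\le y$:
$$\sup_z\Delta_k(z)\le\frac1{2\pi}\int(1+|t|)e^{-\sigma^2t^2/2}|S(t)|\,dt+\frac{\sigma^2}{4\pi}\int(1+|t|)t^2e^{-t^2/2}\,dt .$$
The second term equals $\sigma^2(\sqrt{2\pi}+4)/(4\pi)<\sigma^2$. The first has expectation at most
$$\frac1{2\pi\sqrt n}\bigg(\frac{\sqrt{2\pi}}\sigma+\frac2{\sigma^2}\bigg)\le\frac1{\sigma^2\sqrt n}.$$
By Markov's inequality, it exceeds $\sigma^2$ with probability at most $\sigma^{-4}n^{-1/2}$. $\square$

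## References

[1] Brown, L.D. and Greenshtein, E. (2009). Nonparametric empirical Bayes and compound decision approaches to estimation of a high-dimensional vector of normal means. *Ann. Statist.* **37** 1685–1704.

[2] Chen, J. and Wu, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[3] Gilliland, D.C. (1968). Sequential compound estimation. *Ann. Math. Stat.* **39** 1890–1904. (An earlier use of sums of increments weighted by a decreasing function of the running total, as in the proof of Theorem 6.)

[4] Greenshtein, E., Mansura, A. and Ritov, Y. (2014). Empirical Bayes improvement of Kalman filter type of estimators. arXiv:1406.1000.

[5] Greenshtein, E., Mantzura, A. and Ritov, Y. (2019). Nonparametric empirical Bayes improvement of shrinkage estimators with applications to time series. *Bernoulli* **25** 3459–3478.

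[6] Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

[7] Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Stat.* **33** 1065–1076.

[8] Samuel, E. (1965). Sequential compound estimators. *Ann. Math. Stat.* **36** 879–889.

[9] Singh, R.S. (1977). Applications of estimators of a density and its derivatives to certain statistical problems. *J. Roy. Statist. Soc. Ser. B* **39** 357–363.
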